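# WHEN POLYNOMIAL PROBES MISPLACE VARIANCE: SHARP STABILITY OF THE ORDER SPECTRUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The order spectrum splits the variance that a representation predicts into Hermite degrees. Nested polynomial probes measure it exactly for Gaussian representations. Off the Gaussian, the available guarantee treats one degree at a time and charges all higher-degree energy as error. We replace it with sharp bounds under the same hypothesis, a Gram deviation of at most $\rho<1$ through degree $K$. At a single degree, we obtain an interval that implies the earlier bound and shrinks to a point at the Gaussian. For the whole normalized spectrum of a degree-$K$ target, we prove that the worst-case total variation error is
$$\sin\min\Big\{\frac\pi2,\ \frac{\eta}{\pi}\log K\Big\}+O(\eta),\qquad \eta=\operatorname{artanh}\rho,$$
uniformly in $K$. For an individual polynomial target, the error is at most $\eta(2+\mathrm{Ent})$, where $\mathrm{Ent}$ is the Shannon entropy of its spectrum. This bound involves neither the degree nor the dimension, and the entropy term is necessary. Finally, a one-dimensional density within a factor $1\pm\rho$ of the Gaussian can make probes assign all but $O(\rho^2)$ of the variance of an even polynomial to odd degrees.

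## 1 INTRODUCTION

Probes test what a neural representation encodes by predicting a target from frozen activations (Alain & Bengio, 2017). Polynomial probes refine this test by asking which degree of readout the target requires (Oldfield et al., 2026; Lee & Kondor, 2026). Anonymous (2027) gave their scores a precise meaning: for a standard Gaussian representation, the gain in $R^2$ at degree $k$ is the normalized degree-$k$ Hermite energy of the regression function. These energies form the order spectrum.

Learned representations are not Gaussian, so this reading depends on its stability. The main theorem of Anonymous (2027, Proposition 2) bounds the error at degree $k$ using a Gram deviation and a truncation residual. That residual contains all the energy above degree $k$. The bound can therefore be vacuous even for an exactly Gaussian representation, and its sum over degrees can grow linearly in their number. It leaves open whether a small Gram deviation protects the spectrum as a whole.

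We answer this question in three steps. First, we bound each increment by an interval in which higher degrees enter only through the Gram deviation. Second, we determine the worst-case error of the whole spectrum, from the perturbative regime up to complete failure. Third, we show that the **entropy of the spectrum** acts as its condition number. All lower bounds are realized by probability laws, which matters because a Hermite-Gram matrix is a moment matrix and cannot be prescribed freely.

Section 2 fixes the setting, and Sections 3 through 5 present the three steps. Section 6 gives a one-dimensional example, Section 7 reviews earlier work, and Section 8 discusses limitations. Proofs are in the appendices.

## 2 The Spectrum and Its Probes

**Preliminaries:** Let $Z\in\mathbb R^d$ have law $\mu$, let $Y$ be centered with variance $\sigma^2\in(0,\infty)$, and put $\gamma=\mathcal N(0,I_d)$. Fix a measurable $f\in L^2(\mu)\cap L^2(\gamma)$ with $f(Z)=\mathbb E[Y\mid Z]$, and an integer $K\ge1$ with $\mathbb E\|Z\|^{2K}<\infty$. Write $\mathcal P_k$ for the polynomials of degree at most $k$, and $P^\gamma_{\le k},P^\mu_{\le k}$ for the orthogonal projections onto it. Write $H_k$ for the degree-$k$ Hermite space. The Gaussian energies and the probe increments are
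$$s_k=\|\mathrm{Proj}_{H_k}f\|_\gamma^2/\sigma^2,\qquad \Delta_k=R^2_{\le k}-R^2_{\le k-1},$$
where $R^2_{\le k}$ is the best population score in $\mathcal P_k$.

Let $G_k$ be the Gram matrix under $\mu$ of the $\gamma$-orthonormal Hermite basis of $\mathcal P_k$. Put $\rho_k=\|G_k-I\|_{\rm op}$ and $\tau_k=\|f-P^\gamma_{\le k}f\|_\mu/\sigma$. Anonymous (2027) proves that $\rho_k\le\rho<1$ implies
$$|\Delta_k-s_k|\le\rho s_k+2\tau_k\sqrt{(1+\rho)s_k}+\tau_k^2.\tag{1}$$

Throughout, we assume
$$\alpha I\preceq G_K\preceq\beta I,\qquad 0<\alpha<1<\beta,\qquad \eta:=\tfrac12\log(\beta/\alpha).\tag{2}$$
This covers every positive definite $G_K$. The hypothesis of equation 1 at degree $K$ is the case $(\alpha,\beta)=(1-\rho,1+\rho)$, where $\eta=\operatorname{artanh}\rho$. We also replace $\tau_K$ by the part of the residual that the probes can see,
$$\varepsilon_K=\big\|P^\mu_{\le K}(f-P^\gamma_{\le K}f)\big\|_\mu/\sigma\le\tau_K.$$
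It vanishes if $f\in\mathcal P_K$, and it vanishes for every $f$ if $\mu=\gamma$.

**Definition 1** (Degree profiles). *When the denominators are positive, the Gaussian profile $p$, the probe profile $q$ and the relative residual $r_K$ are*
$$p_k=\frac{s_k}{s_1+\dots+s_K},\qquad q_k=\frac{\Delta_k}{R^2_{\le K}}\qquad(1\le k\le K),\qquad r_K=\frac{\varepsilon_K}{\sqrt{R^2_{\le K}}}.$$

The distance $\mathrm{TV}(p,q)=\frac12\sum_k|p_k-q_k|$ is the fraction of explained variance assigned to the wrong degree. We write $\mathrm{Ent}(p)=\sum_kp_k\log(1/p_k)$, with natural logarithms, and
$$S_\eta(x)=\sin\min\{\pi/2,\ \eta x/\pi\}\qquad(x\ge0).$$
The letter $C$ and the notation $O(\cdot)$ refer to absolute constants unless a dependence is indicated.

## 3 Calibrating a Single Degree

We begin with one increment. Let $t_k=\sum_{k<j\le K}s_j$ be the energy above degree $k$, and define
$$b_\pm(a)=\sqrt{a\,s_k}\pm\sqrt{t_k\,(a-\alpha)(\beta-a)/a},\qquad a\in[\alpha,\beta].$$

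**Proposition 1.** *For every $1\le k\le K$,*
$$\Big(\min_a b_-(a)-\varepsilon_K\Big)_+\le\sqrt{\Delta_k}\le\max_a b_+(a)+\varepsilon_K.\tag{3}$$
*Both endpoints are optimal when $k>K/2$. Precisely, fix $s_k,t_k,\tau\ge0$ with $\sqrt{\beta(s_k+t_k)}+\tau<1$, and with $t_k=0$ if $k=K$. Over all models with these energies that satisfy equation 2 and $\tau_K\le\tau$, the infimum and supremum of $\sqrt{\Delta_k}$ are the two sides of equation 3 with $\tau$ in place of $\varepsilon_K$.*

For $k=K$ and $\rho_K\le\rho$, the interval is
$$\big(\sqrt{(1-\rho)s_K}-\varepsilon_K\big)_+^2\le\Delta_K\le\big(\sqrt{(1+\rho)s_K}+\varepsilon_K\big)^2.$$
Expanding the squares recovers equation 1, with a smaller residual and a better lower side. The larger gain is below the top degree. If $f\in\mathcal P_K$, equation 3 gives
$$|\Delta_k-s_k|\le\rho\sqrt{s_k^2+4s_kt_k}+2\rho^2t_k,\tag{4}$$
in which every term vanishes with $\rho$.

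For example, take a cubic target with energies $(0.2,0.3,0.5)$ and $\rho_3\le0.05$. Then $\tau_2^2\ge0.475$, so the bound in equation 1 exceeds $1.2$ at degree two. The bound in equation 4 is below $0.045$. Appendix B contains the proofs.

## 4 Calibrating the Whole Spectrum

The errors at different degrees cannot all be extremal at once. Our main result determines how they accumulate.

**Proposition 2** (Sine law). *Suppose $p$ has $N$ nonzero entries, and let $N'=\min\{K,2N+1\}$. Then*
$$\mathrm{TV}(p,q)\le\sin\min\Big\{\frac\pi2,\ \eta\Big(1+\frac{\log N'}{\pi}\Big)\Big\}+r_K.\tag{5}$$
*Over all dimensions, all laws satisfying equation 2 and all nonconstant $f\in\mathcal P_K$,*
$$S_\eta(\log K)-C\eta\ \le\ \sup\mathrm{TV}(p,q)\ \le\ S_\eta(\log K)+\eta.\tag{6}$$

The two sides of equation 6 differ by $O(\eta)$ for every $K$. This locates the point where calibration ends. Fix a tolerance $\delta\in(0,1)$ and let $\rho\to0$. The largest $K$ for which $\rho_K\le\rho$ guarantees $\mathrm{TV}(p,q)\le\delta$ on $\mathcal P_K$ is
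$$K=\exp\Big(\frac{\pi\arcsin\delta}{\rho}+O_\delta(1)\Big).$$
A Gram condition thus protects exponentially many degrees, and their number is determined up to a constant factor. The upper bound is proved in Appendix C and the lower bound in Appendix D.

## 5 Entropy as a Condition Number

Proposition 2 counts every active degree equally, however little energy it carries. The next bound adapts to the target.

**Proposition 3.** *For every target,*
$$\mathrm{TV}(p,q)\le2\eta+\sum_kp_k\min\Big\{2,\ \eta\log\frac1{p_k}\Big\}+r_K\le\eta\big(2+\mathrm{Ent}(p)\big)+r_K.\tag{7}$$
*Both upper bounds remain valid with $q$ in place of $p$ and $4r_K$ in place of $r_K$.*

For polynomial targets, the second form certifies the probe profile using only that profile and the Gram matrix. The proposition also extends to infinite spectra. If $\alpha\le d\mu/d\gamma\le\beta$, then equation 2 holds for all $K$ and $\tau_K\to0$. Letting $K\to\infty$ gives equation 7 for every nonconstant square-integrable $f$, with no residual term.

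To see that entropy is the right quantity, let $\Omega(p)$ be the supremum of $\mathrm{TV}(p,q)$ over all dimensions, all laws satisfying equation 2 and all $f\in\mathcal P_K$ with Gaussian profile $p$.

**Proposition 4.** *Let $p$ be any profile supported on degrees in $(K/2,K]$, and put $\Lambda=\sum_kp_kS_\eta(\log(1/p_k))$. Then*
$$\Lambda-C\eta\log(2+\Lambda/\eta)\le\Omega(p)\le4\Lambda+2\eta.\tag{8}$$
*As $\eta\to0$ with $p$ and $K$ fixed, every limit point of $\Omega(p)/\eta$ lies in*
$$\Big[\tfrac1\pi\mathrm{Ent}(p)-C\log\big(2+\mathrm{Ent}(p)\big),\ \ \tfrac1\pi\mathrm{Ent}(p)+1.35\Big].$$

Equation 8 determines the worst case for each such profile, up to a constant factor and an additive $O(\eta)$. Every finite profile meets the support condition after a shift of degrees, which changes neither $\Lambda$ nor the entropy. Appendices C and D prove both propositions.

## 6 A One-Dimensional Failure

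The preceding lower bounds use high dimension. The same phenomenon occurs for a single coordinate whose density is uniformly close to Gaussian.

**Proposition 5.** *Let $d=1$, $0<\rho\le1/2$, $\eta=\operatorname{artanh}\rho$ and $d\mu=(1+\rho\operatorname{sgn}z)\,d\gamma$, so that $\rho_K\le\rho$ for all $K$. Take $K=\deg f$ below.*

*(a) For every $N\ge2$, some polynomial $f$ with at most $N$ nonzero $p_k$ has $\mathrm{TV}(p,q)\ge S_\eta(\log N)-C\eta$.*

*(b) Some even polynomial $f$ has $\sum_{k\text{ odd}}q_k\ge1-C\rho^2$.*

In part (b), the Gaussian spectrum has no odd energy at all. Consequently, no bound on $\mathrm{TV}(p,q)$ that depends only on $\rho$ can tend to zero with $\rho$. Appendix E gives the construction.

## 7 Related Work

The order spectrum, the Gram condition and equation 1 are due to Anonymous (2027), building on polynomial-chaos variance decompositions (Sudret, 2008). For changes of the underlying inner product, Ditkowski & Kats (2016) compare convergence rates of polynomial expansions, and Magnot (2025) proves stability of polynomial projections with degree-dependent constants. The closest mathematical work concerns Cholesky factors, where differentiating along a path is a standard method (Sun, 1991). Drmač et al. (1994) and Edelman & Mascarenhas (1995) obtain operator-norm perturbation bounds logarithmic in the matrix size. The logarithm comes from triangular truncation (Kwapień & Pełczyński, 1970), whose norm is asymptotic to $\frac1\pi\log n$ (Angelos et al., 1992; Mathias, 1993). The order $\rho\log K$ and the constant $1/\pi$ thus have classical origins. Our contributions are the nonlinear sine law, the entropy bound, and their sharpness for Hermite-Gram matrices of probability laws. Our determinant calculation follows the approach of Gohberg & Krein (1970) to triangular operators with a rank-one Hermitian component. Larson (1985) found related instability under similarities of infinite chains of subspaces. For a Gaussian weight with a jump, logarithmic phases in the recurrence coefficients were found by Chen & Pruessner (2005) and established by Its & Krasovsky (2008). Proposition 5 exploits this mechanism through Szegő's factorization of a weight, without using their asymptotics.

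## 8 Conclusion

A small Gram deviation calibrates the entire order spectrum as long as its product with the spectral entropy is small and the residual is controlled. The worst-case error follows a sine law and approaches one near degree $e^{\pi^2/(2\rho)}$. Three limitations remain. The results concern population probes. Optimality in Propositions 1 and 4 is proved for degrees above $K/2$, and moment constraints may permit better bounds at lower degrees. Finally, for singular $\mu$, the Gaussian energies still depend on how $f$ is specified off the support.

## AI USE STATEMENT

The text and proofs were produced by an AI system. They have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

No claim relies on experiments. The appendices give complete proofs and state external results where they are used.

## A Reductions

We normalize $\sigma=1$. Matrix norms are operator norms, except for the trace norm $\|\cdot\|_1$.

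### A.1 Removing the residual

Put $g=P^\gamma_{\le K}f$ and $Q_k=P^\mu_{\le k}-P^\mu_{\le k-1}$. Then $\Delta_k=\|Q_kf\|_\mu^2$. Let $\Delta_k^\circ=\|Q_kg\|_\mu^2$, with normalized profile $q^\circ$. The $Q_k$ are mutually orthogonal projections, so
$$\sum_{k=1}^K\Big(\sqrt{\Delta_k}-\sqrt{\Delta_k^\circ}\Big)^2\le\sum_{k=1}^K\|Q_k(f-g)\|_\mu^2\le\varepsilon_K^2.\tag{9}$$
For probability vectors $w,w'$, let $\angle(w,w')=\arccos\sum_j\sqrt{w_jw_j'}$. Factoring $w_j-w'_j$ as a difference of squares and applying Cauchy–Schwarz gives
$$\mathrm{TV}(w,w')\le\sin\angle(w,w').\tag{10}$$
By equation 9, the vector $(\sqrt{\Delta_k})_k$ is within $\varepsilon_K$ of the line through $(\sqrt{\Delta_k^\circ})_k$. Its squared length is $R^2_{\le K}$, so
$$\mathrm{TV}(q,q^\circ)\le r_K.\tag{11}$$

### A.2 From probes to triangular matrices

Consider a Euclidean space split into ordered orthogonal blocks. For $M\succ0$, define
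$$T_k(x,M)=\min\{(x+y)^{\mathsf T}M(x+y):\ y\text{ is supported on blocks before }k\}.$$
If $M=U^{\mathsf T}U$ with $U$ block upper triangular, then $U$ maps the span of those blocks onto itself. Hence
$$T_k(x,M)=\sum_{j\ge k}|(Ux)_j|^2.\tag{12}$$
Take the blocks $H_0,\dots,H_K$, the matrix $M=G_K$ and the coefficient vector $x$ of $g$. Then $T_k$ is the squared $L^2(\mu)$ distance from $g$ to $\mathcal P_{k-1}$, so
$$s_k=|x_k|^2,\qquad\Delta_k^\circ=|(Ux)_k|^2.$$

We use two operations. Deleting the blocks before $k$ from $U$ and $x$ leaves later increments unchanged. The new matrix $U^{\mathsf T}U$ represents the form $T_k$, so it still lies between $\alpha I$ and $\beta I$. Merging consecutive blocks adds their energies and, by equation 12, their increments.

### A.3 From triangular matrices to probability laws

Let $\mathcal I=\{k\in\mathbb N:K/2<k\le K\}$. On these degrees the reduction can be reversed.

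**Lemma 1.** *Let $U$ be an upper triangular matrix indexed by $\mathcal I$ with $\alpha I\preceq U^{\mathsf T}U\preceq\beta I$. Let $x\in\mathbb R^{\mathcal I}$ and $\delta>0$. There are a dimension $d$, a law $\mu$ with positive density satisfying equation 2, and $g\in\mathcal P_K$ such that*
$$\|\mathrm{Proj}_{H_k}g\|_\gamma^2=x_k^2,\qquad\big|\|Q_kg\|_\mu^2-(Ux)_k^2\big|\le\delta\qquad(1\le k\le K).$$
*Entries outside $\mathcal I$ are read as zero.*

Subtracting $\mathbb E_\mu g$ makes $g$ a centered target and changes none of these quantities.

*Proof.* Put $M=U^{\mathsf T}U$. Moving $M$ slightly toward $I$ and using continuity of $T_k$, we may assume its spectrum lies in $(\alpha,\beta)$. Write $E=M-I$. Unmarked function norms below are Gaussian. We use hypercontractivity in the form $\|hh'\|\le3^K\|h\|\|h'\|$ for $h,h'\in\mathcal P_K$, valid in every dimension (Janson, 1997, Theorem 5.10).

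*The law.* Let $h_k=\mathrm{He}_k/\sqrt{k!}$. Take coordinates $z_{k,r}$ with $k\in\mathcal I$ and $1\le r\le n$, and set
$$\xi_{k,r}=h_k(z_{k,r}),\qquad e_k=n^{-1/2}\sum_r\xi_{k,r},\qquad g=\sum_kx_ke_k.$$
Each $e_k$ is a unit vector of $H_k$, so $g$ has the required energies. As $n\to\infty$, the vector $e=(e_k)$ converges in law, with all moments, to a standard Gaussian.

Choose a bounded, continuous, even function $F>0$ on $\mathbb R^{\mathcal I}$ such that $F\,d\gamma$ is a probability law with covariance $M$. For instance, fix $0<c<\alpha$ and mix $\gamma$, with weight $c$, with an even continuous compactly supported density of covariance $(M-cI)/(1-c)$. Define $d\mu=F(e)\,d\gamma/\mathbb E_\gamma F(e)$.

*Its low-degree part.* The Hermite expansion of $F(y)$ is $1+\frac12(y^{\mathsf T}Ey-\operatorname{tr}E)$ plus terms of order at least four. We claim that
$$\big\|P^\gamma_{\le2K}F(e)-1-\tfrac12(e^{\mathsf T}Ee-\operatorname{tr}E)\big\|\to0.\tag{13}$$
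As in Rubin & Vitale (1980), consider
$$W_{k,j}=n^{-j/2}\sum_{r_1,\dots,r_j\text{ distinct}}\xi_{k,r_1}\cdots\xi_{k,r_j}\in H_{kj}.$$
Every term of $\mathrm{He}_j(e_k)-W_{k,j}$ involves fewer than $j$ coordinates, so this difference is orthogonal to $W_{k,j}$. Both $\|\mathrm{He}_j(e_k)\|^2$ and $\|W_{k,j}\|^2$ tend to $j!$, so the difference tends to zero in norm.

By independence across $k$, the product $\mathrm{He}_\nu(e)$ is then within $o(1)$ of $H_{\sum_kk\nu_k}$. For $|\nu|\ge4$, this degree exceeds $2K$. Thus equation 13 holds with $F$ replaced by any Hermite truncation $F_m$, $m\ge2$. Since $\|F(e)-F_m(e)\|\to\|F-F_m\|$, letting $m\to\infty$ proves the claim.

Pair equation 13 with $h^2$ and use $\mathbb E_\gamma F(e)\to1$. Uniformly over unit $h\in\mathcal P_K$,
$$\|h\|_\mu^2=1+\tfrac12\sum_{i,j}E_{ij}\big(\langle e_ih,e_jh\rangle-\delta_{ij}\big)+o(1).\tag{14}$$

*Its Gram matrix.* Let $c_{k,r}$ act in the variable $z_{k,r}$, sending $h_k$ to $1$ and all other $h_j$ to $0$. Let $\Pi_{k,r}$ subtract the mean in that variable, and put $a_k=n^{-1/2}\sum_rc_{k,r}$. Multiplication by $\xi_{k,r}$ equals
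$$c_{k,r}+c_{k,r}^*+\Pi_{k,r}\xi_{k,r}\Pi_{k,r}.$$
Expanding in Hermite products shows that $\sum_r\|\Pi_{k,r}h\|^2\le m\|h\|^2$ on $\mathcal P_m$. For unit $h\in\mathcal P_K$ and unit $h'\in\mathcal P_{2K}$, it follows that
$$|\langle h',e_kh-(a_k+a_k^*)h\rangle|\le\frac{3^K}{\sqrt n}\sum_r\|\Pi_{k,r}h'\|\,\|\Pi_{k,r}h\|\le\frac{3^K\sqrt2\,K}{\sqrt n}.$$
Hence $e_kh=(a_k+a_k^*)h+o(1)$ uniformly in $h$.

Now $a_ia_jh=0$, because $i+j>K$. The operators $a_i$ and $a_j^*$ commute for $i\ne j$, while
$$a_ka_k^*-a_k^*a_k=I-\frac1n\sum_r(\Pi_{k,r}+c_{k,r}^*c_{k,r})$$
is within $2K/n$ of $I$ on $\mathcal P_K$. Therefore $\langle e_ih,e_jh\rangle=\delta_{ij}+2\langle a_ih,a_jh\rangle+o(1)$. Equation 14 becomes
$$\|G_K-\widetilde G\|\to0,\qquad\widetilde G=I+\sum_{i,j}E_{ij}P^\gamma_{\le K}a_i^*a_j.$$
A Hermite product of degree at most $K$ has at most one factor of degree above $K/2$. Consequently,
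$$\sum_k\|a_kh\|^2\le\sum_{k,r}\|c_{k,r}h\|^2\le\|h\|^2.$$
The spectrum of $\widetilde G$ thus lies in the convex hull of $1$ and the spectrum of $M$. So equation 2 holds for large $n$.

*Its increments.* Since $a_je_k=\delta_{jk}$ and $a_i^*1=e_i$, the symmetric operator $\widetilde G$ preserves $V=\operatorname{span}(e_k)$ and acts there as $M$. Each $\mathcal P_{k-1}$ is the sum of its intersections with $V$ and $V^\perp$. Hence $T_k(g,\widetilde G)=T_k(x,M)$, and so $T_k(g,G_K)\to T_k(x,M)$. Taking differences finishes the proof. □

## B Proof of Proposition 1

*The interval.* By equation 9, it suffices to bound $\sqrt{\Delta_k^\circ}$. Delete the blocks below $k$ and merge those above $k$. We obtain
$$M=\begin{pmatrix}A&B\\B^{\mathsf T}&D\end{pmatrix},\qquad\sqrt{\Delta_k^\circ}=|v|,\qquad v=A^{1/2}x+A^{-1/2}By,$$
where $|x|^2=s_k$ and $|y|^2=t_k$. The second block is absent if $k=K$.

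As in the usual proof of the Kantorovich inequality, we use $(M-\alpha I)(\beta I-M)\succeq0$. Its first diagonal block gives $BB^{\mathsf T}\preceq(\alpha+\beta)A-A^2-\alpha\beta I$. For a unit vector $w$, put $a=w^{\mathsf T}Aw\in[\alpha,\beta]$. Since $w^{\mathsf T}A^{-1}w\ge1/a$,
$$|B^{\mathsf T}A^{-1/2}w|^2\le\alpha+\beta-a-\frac{\alpha\beta}a=\frac{(a-\alpha)(\beta-a)}a.$$
Also $w^{\mathsf T}A^{1/2}x\le\sqrt{as_k}$. Thus $w^{\mathsf T}v\le b_+(a)$ for every $w$, which proves the upper bound. For $x\ne0$, the choice $w=A^{-1/2}x/|A^{-1/2}x|$ gives $w^{\mathsf T}A^{1/2}x=\sqrt{as_k}$, and hence $|v|\ge b_-(a)$. For $x=0$, the lower bound is trivial.

*Optimality.* Fix $a\in[\alpha,\beta]$ and let $b=\pm\sqrt{(a-\alpha)(\beta-a)}$. For $k<K$, take $x_k=\sqrt{s_k}$, $x_K=\sqrt{t_k}$, and all other entries zero. Let $M$ be the identity outside $\{k,K\}$, and on these two indices set
$$M=\begin{pmatrix}a&b\\b&\alpha+\beta-a\end{pmatrix}.$$
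This block has eigenvalues $\alpha$ and $\beta$. For $k=K$, use only $x_K=\sqrt{s_K}$ and $M_{KK}=a$. In both cases the Cholesky factor satisfies $(Ux)_k=b_\pm(a)$. Since $b_-$ is continuous and $b_-(\alpha)\ge0$, it attains the value $(\min b_-)_+$. By Lemma 1, $\|Q_kg\|_\mu$ can therefore approach both endpoints for $\tau=0$.

To add a residual, replace $\mu$ by a finitely supported law with the same moments through degree $2K$. Such a law exists whenever those moments are finite (Bayer & Teichmann, 2006). Write $Q_kg=\|Q_kg\|_\mu\psi$, with $\psi$ a unit vector in the range of $Q_k$. For $|\lambda|\le\tau$, set $f=g+\lambda\psi$ on the support and $f=g$ elsewhere, and then center $f$.

The positive-degree Gaussian energies are unchanged, $\tau_K=|\lambda|$, and $\|Q_kf\|_\mu=\big|\|Q_kg\|_\mu+\lambda\big|$. Moreover, $\operatorname{Var}_\mu f\le(\sqrt{\beta(s_k+t_k)}+\tau)^2<1$, so independent label noise can make $\sigma=1$. Varying $\lambda$ gives both endpoints.

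*Equation 4.* Here $(a-1)^2+b^2=\rho^2$, and
$$b_\pm(a)^2-s_k=(a-1)s_k+2b\sqrt{s_kt_k}+t_kb^2/a.$$
By Cauchy–Schwarz, the first two terms sum to at most $\rho\sqrt{s_k^2+4s_kt_k}$ in absolute value. Also $0\le b^2/a\le(\sqrt\beta-\sqrt\alpha)^2\le2\rho^2$. Both endpoints for $\Delta_k$ have the form $b_\pm(a)^2$, so the bound follows. □

## C Upper Bounds in Propositions 2–4

For a block matrix $A$, define $A^\sharp$ by $A^\sharp_{ij}=\operatorname{sgn}(j-i)A_{ij}$. Then $A+A^\sharp$ is block upper triangular. If $A$ is symmetric, $A^\sharp$ is skew-symmetric.

### C.1 An entropy bound for triangular truncation

**Lemma 2.** *Let $u$ be a complex unit vector with block masses $w_j=|u_j|^2$. Every square matrix $A$ satisfies*
$$|u^*A^\sharp u|\le\Big(1+\frac2\pi\mathrm{Ent}(w)\Big)\|A\|.$$
*In particular, $\|A^\sharp\|\le(1+\frac2\pi\log N)\|A\|$ for real symmetric $A$ with $N$ blocks.*

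*Proof.* Discard blocks with $w_j=0$. The matrix $B_{ij}=u_i^*A_{ij}u_j/\sqrt{w_iw_j}$ is a compression of $A$. With $\Sigma_{ij}=\operatorname{sgn}(j-i)\sqrt{w_iw_j}$, trace duality gives
$$|u^*A^\sharp u|=\Big|\sum_{i,j}\Sigma_{ij}B_{ij}\Big|\le\|\Sigma\|_1\|A\|.$$

The $m\times m$ matrix $(\operatorname{sgn}(j-i))$ has determinant $1$ for even $m$ and $0$ for odd $m$. Indeed, the Schur complement of its leading $2\times2$ block is the same matrix of size $m-2$. Expanding in principal minors therefore yields
$$\chi(z):=\det(I+z\Sigma)=\frac{\psi(z)+\psi(-z)}2,\qquad\psi(z)=\prod_j(1+w_jz).$$
The nonzero eigenvalues of $\Sigma$ form pairs $\pm i\lambda$ with $\lambda>0$, and $\int_0^\infty\log(1+\lambda^2z^2)z^{-2}dz=\pi\lambda$. Hence
$$\|\Sigma\|_1=\frac2\pi\int_0^\infty\log\chi(z)\,\frac{dz}{z^2}.$$
Integration by parts gives
$$\int_0^\infty\big[\log(1+w_jz)-w_j\log(1+z)\big]\frac{dz}{z^2}=w_j\int_0^\infty\frac{(1-w_j)\,dz}{(1+w_jz)(1+z)}=w_j\log\frac1{w_j}.$$
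Summing over $j$, we obtain
$$\frac\pi2\|\Sigma\|_1=\mathrm{Ent}(w)+\int_0^\infty\log\frac{(1+z)\chi(z)}{\psi(z)}\,\frac{dz}{z^2}.$$

For $z\le1$, the inequality $0\le(1-x)/(1+x)\le e^{-2x}$ on $[0,1]$ gives $\chi/\psi\le e^{-z}\cosh z$. The logarithm is then at most $\log(1+z)-z+z^2/2\le z^3/3$. For $z\ge1$, it is at most $\log(1+z)$, since $\chi\le\psi$. The last integral is thus at most $\frac16+2\log2<\frac\pi2$, which proves the first claim.

For the second, the norm of a real skew-symmetric matrix equals its numerical radius over complex vectors, and $\mathrm{Ent}(w)\le\log N$. □

### C.2 A path between the profiles

Use Appendix A.2 with block zero deleted and any chosen consecutive blocks merged. Dividing $M$ by $\sqrt{\alpha\beta}$ does not change the profiles. So we may write $M=e^{\eta X}$, with $X$ symmetric and $\|X\|\le1$. Among invertible block upper triangular matrices, solve
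$$\dot U=\tfrac12(A+A^\sharp)U,\qquad A=U^{-\mathsf T}Xe^{tX}U^{-1},\qquad U(0)=I.$$
Then $\frac d{dt}(U^{\mathsf T}U)=Xe^{tX}$, so $U^{\mathsf T}U=e^{tX}$. Both $U$ and $U^{-1}$ stay bounded, and the solution exists on $[0,\eta]$. The matrix $O=e^{tX/2}U^{-1}$ is orthogonal and $A=O^{\mathsf T}XO$, so $\|A\|\le1$.

Put $u=Ux/|Ux|$ and $w_j(t)=|u_j(t)|^2$. The vectors $w(0)$ and $w(\eta)$ are the merged versions of $p$ and $q^\circ$. Moreover,
$$\dot u=\tfrac12\big(Au-(u^{\mathsf T}Au)u\big)+\tfrac12A^\sharp u,\tag{15}$$
where the first summand has norm at most $1/2$.

### C.3 Proof of equation 5

Merge each maximal run of degrees on which $p$ vanishes. This leaves at most $N'$ blocks and does not change $\mathrm{TV}(p,q^\circ)$. By Lemma 2 and equation 15, $|\dot u|\le1+\frac1\pi\log N'$. The angle between $u(0)$ and $u(\eta)$ is at most $\eta$ times this number.

Cauchy–Schwarz within each block shows that $\angle(w(0),w(\eta))$ is no larger, and it is always at most $\pi/2$. Equations 10 and 11 now give equation 5. The upper bound in equation 6 follows because sine is 1-Lipschitz. □

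### C.4 Proof of Proposition 3 and the upper bounds in Proposition 4

At a fixed time, let $\Phi$ multiply block $j$ by $\operatorname{sgn}\dot w_j$. Since $\Phi A^\sharp=(\Phi A)^\sharp$, Lemma 2 and equation 15 give
$$\tfrac12\sum_j|\dot w_j|=u^{\mathsf T}\Phi\dot u\le1+\frac{\mathrm{Ent}(w(t))}\pi.\tag{16}$$
Entropy can grow along the path. We control its growth by the choice of blocks.

Fix $L>0$ and put
$$J=\{k:p_k\ge e^{-L}\},\qquad h_L=\sum_kp_k\min\{L,\log(1/p_k)\}.$$
Keep each $k\in J$ as a block, with weight $\ell=\log(1/p_k)$. Merge each maximal run outside $J$ into one block, with weight $\ell=L$. There are at most $|J|+1\le2e^L$ such runs. Therefore
$$0\le\ell_j\le L,\qquad\sum_je^{-\ell_j}\le3,\qquad\sum_jw_j(0)\ell_j=h_L.$$

Let $\delta(t)=\mathrm{TV}(w(0),w(t))$. Nonnegativity of relative entropy yields
$$\mathrm{Ent}(w(t))\le\sum_jw_j(t)\ell_j+\log3\le h_L+L\delta(t)+\log3.$$
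By equation 16,
$$\delta(t)\le\frac1\pi\int_0^t\big(\pi+\log3+h_L+L\delta(s)\big)\,ds.$$
Also $\mathrm{TV}(p,q^\circ)=\sum_k(p_k-q_k^\circ)_+\le p(J^c)+\delta(\eta)$. Grönwall's inequality now gives
$$\mathrm{TV}(p,q^\circ)\le p(J^c)+\frac{e^{\eta L/\pi}-1}{L}\,(h_L+\pi+\log3).\tag{17}$$

Choose $L=\pi(\log2)/\eta$. Since $p(J^c)\le h_L/L$, the right side is at most $(2h_L+\pi+\log3)/L$. We have $2/L<\eta$ and $(\pi+\log3)/L<2\eta$. Together with equation 11, this proves equation 7.

Choosing the blocks from $q^\circ$ and running the path backward gives the same bound on $\mathrm{TV}(p,q^\circ)$ in terms of $q^\circ$. On $[0,1]$, the function $x\min\{2,\eta\log(1/x)\}$ has slopes in $[-\eta,2]$. Replacing $q^\circ$ by $q$ in the sum thus costs at most $(2+\eta)r_K$, and equation 11 adds $r_K$. The total is at most $4r_K$ for $\eta\le1$, and the bound is trivial otherwise. This proves Proposition 3.

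The upper bound in equation 8 follows from $\min\{2,\eta x\}\le4S_\eta(x)$, which holds by concavity and $\sin(2/\pi)>1/2$. Finally, fix $L$ so large that $p(J^c)=0$, and let $\eta\to0$ in equation 17. This gives $\limsup\Omega(p)/\eta\le(\mathrm{Ent}(p)+\pi+\log3)/\pi$, where $1+(\log3)/\pi<1.35$. □

## D Lower Bounds in Propositions 2 and 4

We may assume $\eta\le1$, since otherwise a large $C$ makes the bounds trivial.

### D.1 An explicit rotation

For any symmetric $A$ with $\|A\|\le1$ and one-dimensional blocks, put $U_t=\exp(t(A+A^\sharp)/2)$. This matrix is upper triangular, and $\frac d{dt}|U_ty|^2=(U_ty)^{\mathsf T}A(U_ty)$. Together with Duhamel's formula, this gives
$$e^{-t}I\preceq U_t^{\mathsf T}U_t\preceq e^tI,\qquad\|U_t-e^{tA^\sharp/2}\|\le e^{t/2}-1.\tag{18}$$
Thus Lemma 1 applies to $(\alpha\beta)^{1/4}U_t$ whenever $0\le t\le\eta$. For unit $y$, normalizing $U_ty$ changes the mass of any set of coordinates by $O(\eta)$.

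On $\mathbb R^{2n}$, choose the discrete Hilbert transform
$$A_{jl}=\frac{(-1)^j}{n\sin(\pi(l-j)/2n)}\quad\text{if }l-j\text{ is odd},\qquad A_{jl}=0\quad\text{otherwise}.$$
This matrix is symmetric. For half-integer $x$, a geometric sum gives
$$\frac{i}{n\sin(\pi x/n)}=\frac1n\sum_{m=0}^{n-1}e^{2\pi i(m+1/2)x/n}.$$
Put $x=b-a+\frac12$. The identity shows that the block $(A_{2a-1,2b})_{a,b}$ is diagonal in the orthonormal basis $(n^{-1/2}e^{-2\pi i(m+1/2)a/n})_a$, with eigenvalues of modulus one. Hence $\|A\|=1$.

The nonzero entries of $A^\sharp$ are $(-1)^j/(n|\sin(\pi(l-j)/2n)|)$. Every absolute row sum and column sum equals
$$\lambda_n=\frac1n\sum_{m=1}^n\csc\frac{(2m-1)\pi}{2n}=\frac2\pi\log n+O(1).$$
The estimate holds because $\csc y-1/y-1/(\pi-y)$ is bounded on $(0,\pi)$. In particular, $\|A^\sharp\|\le\lambda_n$.

Let $v_{\rm o}$ and $v_{\rm e}$ be the normalized indicators of the odd and even coordinates. Then $A^\sharp v_{\rm o}=\lambda_nv_{\rm e}$ and $A^\sharp v_{\rm e}=-\lambda_nv_{\rm o}$. With $v_\phi=\cos\phi\,v_{\rm o}+\sin\phi\,v_{\rm e}$, it follows that
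$$e^{tA^\sharp/2}v_\phi=v_{\phi+\theta},\qquad\theta=t\lambda_n/2.$$

Suppose $t\le\eta$ and $\theta\le\pi/2$, and set $\phi=\pi/4-\theta/2$. The rotation increases the even mass by $\sin^2(\phi+\theta)-\sin^2\phi=\sin\theta$. Let $P_{\rm e}$ project onto the even coordinates. Equation 18 gives $\|U_t-I\|\le\theta+\eta$, and hence $\|U_t^{\mathsf T}P_{\rm e}U_t-P_{\rm e}\|\le C(\theta+\eta)$. Every unit vector $y$ therefore satisfies
$$|P_{\rm e}U_ty|^2-|P_{\rm e}y|^2\ge\sin\theta-C\eta-C(\theta+\eta)|y-v_\phi|.\tag{19}$$

### D.2 Proof of the lower bound in equation 6

The case $K\le2$ is trivial. Otherwise take $n=\lfloor|\mathcal I|/2\rfloor\ge K/8$ and $t=\min\{\eta,\pi/\lambda_n\}$. Place $A$ and $v_\phi$ on $2n$ degrees of $\mathcal I$, extending both by zero. Lemma 1 and equation 19 give
$$\sup\mathrm{TV}(p,q)\ge\sin\min\{\pi/2,\eta\lambda_n/2\}-O(\eta)=S_\eta(\log K)-O(\eta).\qquad\square$$

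### D.3 Proof of the lower bounds in Proposition 4

We sort degrees by their mass and rotate each class separately. Put $L=\lfloor\pi^2/(2\eta)\rfloor$. Assign each degree with $p_k>0$ to the class $m=\min\{L,\lfloor\log(1/p_k)\rfloor\}$, and let $P_m$ be the mass of class $m$. Since $S_\eta$ is nondecreasing and $(\eta/\pi)$-Lipschitz, with $S_\eta(L+1)=1$,
$$\Lambda-\eta/\pi\le\sum_mP_mS_\eta(m)\le\Lambda.\tag{20}$$
Retain only classes with $m\ge m_0$ and $P_m\ge m^{-3}$, where $m_0$ is a large absolute constant. The others contribute at most $\frac\eta\pi(m_0+\sum_{m\ge1}m^{-2})=O(\eta)$ to this sum.

For a retained class, use Appendix D.1 with $n=\lfloor e^mm^{-5}\rfloor$ and $t=\eta$. Since $\eta\le\pi^2/(2m)$ and $m_0$ is large,
$$\theta=\frac\eta\pi\big(m-5\log m+O(1)\big)\le\frac\pi2\Big(1-\frac4m\Big).$$
Thus $\pi/m\le\phi\le\pi/4$, and every squared coordinate of $v_\phi$ is at least $4/(nm^2)$. Each normalized mass $p_k/P_m$ in the class is at most $m^3e^{-m}\le1/(nm^2)$.

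List the degrees of the class in increasing order. Cut the list when its cumulative normalized mass first reaches each partial sum of the squared coordinates of $v_\phi$. This produces $2n$ nonempty consecutive groups, each within $1/(nm^2)$ of its intended mass. The unit vector $y_m$ of square roots of the group masses satisfies
$$|y_m-v_\phi|^2\le\sum_j\big|y_{m,j}^2-v_{\phi,j}^2\big|\le2/m^2.$$

Let $V_m:\mathbb R^{2n}\to\mathbb R^{\mathcal I}$ be the isometry whose columns are the normalized restrictions of $x=(\sqrt{p_k})_k$ to these groups. Let $A_m$ be the matrix from Appendix D.1, and put $A=\sum_mV_mA_mV_m^{\mathsf T}$. Different classes use disjoint coordinates, so $\|A\|\le1$. The groups are ordered within each class and $A_m$ has zero diagonal, so $A^\sharp=\sum_mV_mA_m^\sharp V_m^{\mathsf T}$.

Consequently, $\exp(\eta(A+A^\sharp)/2)$ acts on each component $\sqrt{P_m}\,V_my_m$ of $x$ exactly as in Appendix D.1. By equation 19, the even groups of class $m$ gain mass at least
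$$P_m(\sin\theta-O(\eta))\ge P_m\big(S_\eta(m)-O(\eta\log m)\big).$$
Summing over classes, normalizing, and applying Lemma 1 and equation 20 gives
$$\Omega(p)\ge\Lambda-C\eta\sum_mP_m\log(2+m).$$

For $m\le L$, we have $S_\eta(m)\ge2\eta m/\pi^2$, so $\sum_mP_mm\le\pi^2\Lambda/(2\eta)$. Jensen's inequality now proves the lower bound in equation 8. The statement about limit points follows because $\Lambda/\eta\to\mathrm{Ent}(p)/\pi$. □

## E Proof of Proposition 5

Fix an even $N\ge2$ and an angle $\phi$. Let $a_\phi\in\ell^2(\mathbb Z)$ have entries $\cos(\pi j/2+\phi)$ for $0\le j<N$, and zero elsewhere. Its squared norm is $N/2$, of which a fraction $\sin^2\phi$ lies on odd indices. For even $m\ge2$, consider the target obtained by centering
$$g_m=\sum_ja_\phi(j)\,h_{m+j}.$$
We first identify its probe profile as $m\to\infty$.

*The limit of the weight.* Let $J_m$ represent multiplication by $z/\sqrt m$ in the basis $(h_{m+j})_{j\ge-m}$, extended by zero to $\ell^2(\mathbb Z)$. The recurrence $zh_k=\sqrt{k+1}\,h_{k+1}+\sqrt k\,h_{k-1}$ shows that $J_m\to J$ on finitely supported sequences, where $J$ is the sum of the two shifts. These sequences form a common core. Under the Fourier transform $a\mapsto\sum_ja(j)e^{ij\omega}$, the operator $J$ is multiplication by $2\cos\omega$, which has no eigenvalues.

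Convergence of self-adjoint operators on a common core implies strong convergence of their spectral projections on any bounded interval whose endpoints are not eigenvalues of the limit (Reed & Simon, 1980, Theorems VIII.24 and VIII.25). Apply this to $(-3,0)$ and $(0,3)$, whose limiting projections sum to $I$. We obtain
$$W_m:=I+\rho\operatorname{sgn}J_m\ \longrightarrow\ W:=1+\rho\operatorname{sgn}\cos\omega\quad\text{strongly}.$$

If $\Pi$ projects onto indices below $k$, then
$$T_k(a,W)=\langle a,Wa\rangle-\langle\Pi Wa,(\Pi W\Pi)^{-1}\Pi Wa\rangle.$$
The inverse on the range of $\Pi$ has a Neumann series that converges uniformly over these weights. So $T_k(a_\phi,W_m)\to T_k(a_\phi,W)$ for every $k$. For $k>-m$, the left side is the squared $L^2(\mu)$ distance from $g_m$ to $\mathcal P_{m+k-1}$.

*Factoring the limit.* Define
$$D(\omega)=\exp\Big(\frac{2\eta}\pi\arctan e^{-i\omega}\Big).$$
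On the unit disc, $|\operatorname{Re}\arctan\zeta|\le\pi/4$, and at $\zeta=e^{-i\omega}$ the real part is $\frac\pi4\operatorname{sgn}\cos\omega$. Therefore $W=\sqrt{1-\rho^2}\,|D|^2$, and both $D$ and $1/D$ are bounded analytic functions of $e^{-i\omega}$. Multiplication by $D$ thus maps the range of $\Pi$ onto itself. The argument for equation 12 gives
$$\|Q_{m+j}g_m\|_\mu^2\to\sqrt{1-\rho^2}\,|(Da_\phi)(j)|^2.$$
The increments on the left sum to at most $\langle a_\phi,W_ma_\phi\rangle$, which tends to the sum of the limits. Hence the convergence holds in $\ell^1$.

*The phase rotation.* Put $\theta=\frac\eta\pi\log N$ and $F(\delta)=\sum_{j=0}^{N-1}e^{ij\delta}$. The Fourier transform of $a_\phi$ is
$$\tfrac12\big[e^{i\phi}F(\omega+\pi/2)+e^{-i\phi}F(\omega-\pi/2)\big].$$
Since $\operatorname{Im}\arctan\zeta=-\frac12\log\big|\frac{1+i\zeta}{1-i\zeta}\big|$, the phase of $D(\mp\pi/2+\delta)$ is $\pm\frac\eta\pi\log|\cot(\delta/2)|$. Its modulus is $1+O(\eta)$. So
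$$|D(\mp\pi/2+\delta)-e^{\pm i\theta}|\le C\eta\big(1+\big|\log|N\tan(\delta/2)|\big|\big).$$

Substitute $x=N\tan(\delta/2)$. The bound $|F(\delta)|\le\min\{N,1/|\sin(\delta/2)|\}$ gives $|F|^2d\delta\le2N\min\{1,x^{-2}\}\,dx$. The function $(1+|\log|x||)^2\min\{1,x^{-2}\}$ is integrable, so
$$\|Da_\phi-a_{\phi+\theta}\|\le C\eta\,\|a_\phi\|.\tag{21}$$

For (a), replace the given $N$ by the largest even integer not exceeding $\min\{N,e^{\pi^2/(2\eta)}\}$. This changes $S_\eta(\log N)$ by $O(\eta)$ and ensures $\theta\le\pi/2$. Take $\phi=\pi/4-\theta/2$. By equation 21, for large even $m$ the odd mass of $q$ exceeds that of $p$ by $\sin\theta-O(\eta)$.

For (b), take $\phi=0$, so that $g_m$ is even, and choose an even $N$ with $|\theta-\pi/2|\le\eta$. The even part of $a_\theta$ has relative norm $|\cos\theta|\le\eta$. By equation 21, the even part of $Da_0$ has relative norm $O(\eta)$. For large even $m$, the even mass of $q$ is therefore $O(\eta^2)=O(\rho^2)$. □
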